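# Optimal Error Exponents for Directed Graph Clustering on Every Network of Small Effective Resistance

Claude

*Autonomous unpublished manuscript*

## Abstract

Cucuringu, Dong and Zhang bounded the misclustering rate of a spectral relaxation of maximum likelihood in the two-community directed stochastic block model (DSBM). In the balanced homogeneous case their bound is $O(\log N/(Np))$, and it assumes logarithmic degrees. We show that a linear programming relaxation of the same likelihood has exponentially small error in a much larger model. The edge probabilities may be arbitrary, the underlying graph may be deterministic, and there may be any number of ordered communities. Suppose that effective resistances are at most $1/D$ and that the orientation noise is $\eta<1/2$. Then the relative level of two vertices $u,v$ is estimated wrongly with probability at most $2e^{-(1-\zeta)I_{uv}}$, where $\zeta=O(\log D/((1-2\eta)^2D))$ and $I_{uv}$ is the least Chernoff exponent of a cut separating them. The bound has no further dependence on $N$, and a two-point lower bound matches its exponent. The main tool is a Karger-type count of minimal cuts in which $D$ replaces the number of vertices.

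**Keywords:** directed graph clustering, maximum likelihood, error exponents, effective resistance, cut counting.

## 1. Introduction

In citation, lending and trade networks, groups of vertices are often distinguished by which way their edges point. The DSBM of Cucuringu et al. (2020) models this. Edges inside a community are oriented by a fair coin, while edges between communities follow a preferred direction with probability $1-\eta$.

Cucuringu, Dong and Zhang (2024), henceforth CDZ, wrote the two-community likelihood as a Hermitian quadratic form. Their Theorem 2 bounds the error of its spectral relaxation when degrees are $\Omega(\log N)$. For equal communities, edge density $p$ and fixed $\eta$, the resulting rate is $O(\log N/(Np))$. The revised version of their paper has the same rate. Two other lines of work bear on how far it can be improved.

The first concerns graphs whose edge probabilities are constant on blocks. Optimal exponential rates are known for undirected and labelled models (Zhang and Zhou, 2016; Yun and Proutiere, 2016; Gao et al., 2017; Liu et al., 2026). They are also known for directed models with independent adjacency entries (Zhou and Li, 2018), and Aalipur and Qin (2026) study exact recovery in directed block models. In these models the optimal exponent comes from testing one vertex with all other labels known.

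The second lets the underlying graph be general. Abbe et al. (2014) and Chen et al. (2016) give conditions for exact recovery from noisy pairwise differences, and the latter leave a general theory of partial recovery open. Globerson et al. (2015) obtain partial recovery on grids and some other families. Hendrickx et al. (2019) use effective resistance to control the estimation of real-valued scores. None of these results gives a sharp misclustering exponent.

This paper obtains such an exponent for directed clustering, without homogeneity, expansion or logarithmic degrees. Its contributions are as follows.

1. **A general model.** Each pair of vertices has its own edge probability, which may be unknown, may depend on the labels, and may equal 0 or 1. The communities form an unknown number of levels, as in the path structure of Laenen and Sun (2020). The estimator solves one linear program.

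2. **An optimal error bound.** Theorem 2 bounds the error for every pair of vertices, and Theorem 3 matches its exponent. On every fixed graph of small resistance, the estimator attains the minimax exponent for all pairs at once (Corollary 4). In the model of CDZ, the error is exponentially small in the degree (Corollary 5).

3. **A size-free count of cuts.** If a graph has resistances at most $1/D$ with $D\ge4$, then at most $(140D)^{4a}$ minimal $u$–$v$ cuts have at most $aD$ edges (Theorem 8). The classical bound for cuts within a factor $a$ of the minimum is $N^{O(a)}$ (Karger and Stein, 1996).

The closest precedent for the third item is Easo et al. (2025). They show that uniformly transient graphs have at most exponentially many minimal cutsets of each size. Like them, and like Karger and Stein, we count cuts by exhibiting a random cut that hits each one with decent probability. For a sharp exponent, the growth rate per edge must tend to 1 as $D$ grows, and we obtain this from spanning forests. Hartarsky et al. (2026) develop a Peierls argument for percolation on weighted graphs under an isoperimetric hypothesis. There, as here, the plain union bound over cutsets is insufficient.

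Section 2 sets up the model and Section 3 states the results. Section 4 proves the error bound, and Section 5 discusses its limits. The supporting proofs are in the appendices.

## 2. Preliminaries and problem formulation

### 2.1 Basic notations

Let $V$ have $N\ge2$ vertices and let $A$ be the adjacency matrix of the observed directed graph. We write $x\rightsquigarrow y$ for an edge from $x$ to $y$, and $x\not\sim y$ if the pair has no edge.

A *network* $\omega$ assigns a weight $\omega_e\ge0$ to every unordered pair $e=\{x,y\}$. For disjoint sets $S,S'$, let $\omega(S,S')$ be the total weight between them, and put $\omega(\partial S)=\omega(S,S^c)$. The *effective resistance* $R_\omega(x,y)$ is the smallest $R$ such that
$$(g_x-g_y)^2\le R\sum_{\{a,a'\}}\omega_{aa'}(g_a-g_{a'})^2\qquad\text{for all }g\in\mathbb R^V.$$
We call $\omega$ *$D$-conducting* if $R_\omega(x,y)\le1/D$ for all $x,y$. Increasing the weights preserves this property. Taking $g=\mathbf 1_S$ shows that it implies
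$$\omega(\partial S)\ge D\qquad(\emptyset\ne S\subsetneq V).\tag{1}$$

### 2.2 The layered directed block model

Fix $\eta\in(0,1/2)$ and put $\varepsilon=1-2\eta$. Each vertex has an unknown level $h_x\in\mathbb Z$, and the communities are the level sets. Each pair $e=\{x,y\}$ has densities $p_e,q_e\in[0,1]$, both zero if $|h_x-h_y|\ge2$. The pairs are independent, with the following laws.

| | $x\rightsquigarrow y$ | $y\rightsquigarrow x$ | $x\not\sim y$ |
|---|---|---|---|
| $h_x=h_y$ | $p_e/2$ | $p_e/2$ | $1-p_e$ |
| $h_x=h_y+1$ | $(1-\eta)q_e$ | $\eta q_e$ | $1-q_e$ |

The model DSBM$(n_1,n_2,p,q,\eta)$ of CDZ has communities $\mathcal C_1,\mathcal C_2$ of sizes $n_1,n_2$, with $h=\mathbf 1_{\mathcal C_1}$, $p_e=p$ and $q_e=q$.

We assume that every pair satisfies
$$p_e=q_e\qquad\text{or}\qquad 2\sqrt{\eta(1-\eta)}\,q_e\le p_e<q_e<1.\tag{A-1}$$
**This does not restrict the law of the graph.** Given $h$, only one of $p_e,q_e$ affects that law, so we may always set both equal to the actual edge probability. The estimator then needs no knowledge of the densities. The second alternative lets it exploit a known difference between them. Taking $p_e=q_e\in\{0,1\}$ gives a *fixed graph*, in which only the orientations are random.

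Regard $q=(q_e)$ as a network. The structural assumption is that, for some $D\ge4$,
$$\text{some $D$-conducting network $b$ has }\ b(\partial S)\le q(\partial S)\ \text{ for all }S\subseteq V.\tag{A-2}$$
The basic case is $b=q$. The assumption also holds with $D=\phi/2$ if $q(\partial S)\ge\phi\min\{|S|,|S^c|\}$ for all $S$, with $\phi\ge8$: take $b_e=\phi/N$. The estimator does not use $b$ or $D$.

### 2.3 Problem formulation

Levels are identifiable only up to a common shift. For an estimate $\hat h\in\mathbb Z^V$, define
$$E_{uv}=\{\hat h_u-\hat h_v\ne h_u-h_v\},\qquad l(h,\hat h)=\min_{t\in\mathbb Z}\#\{x:\hat h_x\ne h_x+t\}.$$
The pairwise errors determine the misclustering rate up to a factor of two:
$$\frac lN\le\frac1{N^2}\sum_{u,v}\mathbf 1(E_{uv})\le\frac{2l}N.\tag{2}$$
Indeed, let $\nu_t$ be the fraction of vertices with $\hat h_x-h_x=t$. The middle term is $1-\sum_t\nu_t^2$, and $(\max_t\nu_t)^2\le\sum_t\nu_t^2\le\max_t\nu_t=1-l/N$.

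If exactly two clusters are wanted in the DSBM, keep the two largest level sets of $\hat h$ and assign the other vertices arbitrarily. When $l<\min\{n_1,n_2\}/2$, these are the correct two levels, so at most $l$ vertices are misclustered.

## 3. Main results

### 3.1 A flow relaxation of the likelihood

Define
$$\beta=\frac12\log\frac{1-\eta}{\eta},\qquad \alpha_e=\log\frac{p_e/q_e}{2\sqrt{\eta(1-\eta)}},\qquad c_e=\log\frac{1-p_e}{1-q_e},$$
where $p_e/q_e=1$ and $c_e=0$ whenever $p_e=q_e$. By (A-1), $\alpha_e,c_e\ge0$. Give each pair a cost function, with $f_{yx}(k)=f_{xy}(-k)$:

- If $x\rightsquigarrow y$, then $f_{xy}(k)=\alpha_e|k|-\beta k$ for $|k|\le1$, and $f_{xy}(k)=+\infty$ otherwise.
- If $x\not\sim y$, then $f_{xy}(k)=c_e|k|$.

These functions are convex. For $k=\pm1$, the number $e^{-f_{xy}(k)}$ is the likelihood ratio of level difference $k$ against level difference 0. Put
$$F(z)=\sum_{\{x,y\}}f_{xy}(z_x-z_y).$$
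In the DSBM, minimizing $F$ over $\{0,1\}^V$ is the maximum likelihood problem of CDZ. The $\alpha$-terms count total flow and the $\beta$-terms count net flow. We relax the domain to $\mathbb R^V$.

> **Algorithm 1: MLE flow clustering**
>
> **Input:** the directed graph, $\eta$, and $(p_e,q_e)$ for the pairs with $p_e\ne q_e$, if any.
>
> 1. Compute any minimizer $z$ of $F$ over $\mathbb R^V$.
> 2. Output $\hat h_x=\lfloor z_x\rfloor$ for all $x$.

**Lemma 1.** *Step 1 is a linear program of size $O(N^2)$ that has an optimal solution, and $\hat h$ also minimizes $F$.*

This integrality is standard. Such programs are dual to minimum-cost flow (Ahuja et al., 2003), and similar ones are used to find hierarchies (Gupte et al., 2011; Tatti, 2017). Our contribution is the statistical analysis.

### 3.2 The information in a cut

Raising a set $T$ by one level changes the objective by
$$W(T)=F(h+\mathbf 1_T)-F(h)=\sum_{x\in T,\,y\notin T}w_{xy},\qquad w_{xy}=f_{xy}(k+1)-f_{xy}(k),$$
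where $k=h_x-h_y$. The terms are independent and may equal $+\infty$. Define
$$I(T)=\sup_{0<s<1}-\log\mathbb E\,e^{-sW(T)},\qquad I_{uv}=\min\{I(T):|T\cap\{u,v\}|=1\}.$$
These quantities are explicit. With
$$Z_e(s)=(1-p_e)^{1-s}(1-q_e)^s+(p_e/2)^{1-s}q_e^s\big(\eta^s+(1-\eta)^s\big),$$
we have
$$\mathbb E\,e^{-sw_{xy}}=\begin{cases}Z_e(s),&k=0,\\ Z_e(1-s),&k=-1,\\ (1-q_e)e^{-sc_e},&k=1,\end{cases}\tag{3}$$
and $w_{xy}=0$ if $|k|\ge2$. We call the cut pairs with $k=1$ *steep*. An edge on a steep pair rules out $h+\mathbf 1_T$.

Let $\rho=(\sqrt\eta+\sqrt{1-\eta})/\sqrt2$, so that $\rho^2=(1+\sqrt{1-\varepsilon^2})/2\le1-\varepsilon^2/4$. The AM–GM inequality gives
$$Z_e(\tfrac12)=\sqrt{(1-p_e)(1-q_e)}+\rho\sqrt{p_eq_e}\le1-\frac{p_e+q_e}2+\frac{p_e+\rho^2q_e}2\le1-\frac{\varepsilon^2q_e}8.$$
The third case of (3) obeys the same bound. Therefore
$$I(T)\ge\frac{\varepsilon^2}8\,q(\partial T).\tag{4}$$

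### 3.3 Error bound of Algorithm 1

**Theorem 2 (Error bound).** *Assume (A-1) and (A-2), and suppose that*
$$\zeta:=\frac{128\log(140D)}{(1-2\eta)^2D}<1.$$
*Then Algorithm 1 satisfies, for all $u\ne v$,*
$$\mathbb P(E_{uv})\le2\exp\{-(1-\zeta)I_{uv}\}.$$
*Consequently,*
$$\frac{\mathbb E\,l(h,\hat h)}N\le\frac2{N^2}\sum_{u\ne v}e^{-(1-\zeta)I_{uv}}\le2e^{-(1-\zeta)(1-2\eta)^2D/8}.$$

For the converse, take $T$ containing exactly one of $u,v$, with $I(T)<\infty$. Let $\mathbb P'$ be the model with levels $h'=h+\mathbf 1_T$, zero densities on the steep pairs, and unchanged densities elsewhere. Put
$$\pi=\prod_{e\text{ steep}}(1-q_e)\le1,\qquad \Lambda=\max\Big\{\log\frac1{2\eta},\ \max_ec_e\Big\}.$$

**Theorem 3 (Lower bound).** *Every estimator $\tilde h=\tilde h(A)$ satisfies*
$$\mathbb P(\tilde h_u-\tilde h_v\ne h_u-h_v)+\pi\,\mathbb P'(\tilde h_u-\tilde h_v\ne h'_u-h'_v)\ge\exp\big\{-I(T)-3e^{3\Lambda/2}\sqrt{I(T)}\big\}.$$

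Choose $T$ attaining $I_{uv}$, and let $D\to\infty$ with $\eta$ fixed and $\Lambda$ bounded. Then no estimator improves on the exponent of Theorem 2 at both the given model and this neighbour. On a fixed graph the two models differ only in their levels, which yields a minimax statement.

**Corollary 4 (Fixed graphs).** *Fix $\eta$, and consider fixed graphs satisfying (A-2) with $D\to\infty$. Let $h$ range over the level vectors that differ by at most one across each edge. Uniformly in $u\ne v$,*
$$\inf_{\tilde h}\sup_h\mathbb P(E_{uv})=\exp\Big\{-(1+o(1))\min_hI_{uv}\Big\}.$$
*Algorithm 1 attains this for all pairs simultaneously, however slowly $D$ grows relative to $N$.*

Two examples show the scope of these results.

- **No expansion is needed.** Replace each site of the torus $(\mathbb Z/n\mathbb Z)^3$ by $r$ vertices, and join adjacent sites completely. Resistances in the torus are bounded (Chandra et al., 1996), so those of the new graph are at most $1/(3r)+O(r^{-2})$. For fixed $\eta$ and a large constant $r$, the error rate is $e^{-\Omega(r)}$ uniformly in $n$. The degrees are bounded and the spectral gap vanishes.
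- **The best cut need not be a single vertex.** Join two $n$-cliques on consecutive levels by a matching of size $r$, with $1\ll r\ll n$. For fixed $\eta$ and $u,v$ in different cliques, both $D$ and $I_{uv}$ are of order $r$. A one-vertex test would predict an exponent of order $n$.

We now return to the setting of CDZ.

**Corollary 5 (The two-community DSBM).** *Consider DSBM$(n_1,n_2,p,q,\eta)$.*

*(a) Let $p,q$ be arbitrary, and suppose that*
$$d_*=\min\{(n_1-1)p+n_2q,\ (n_2-1)p+n_1q,\ n_1n_2q\}\ge12.$$
*Algorithm 1, given only $\eta$, satisfies*
$$\mathbb E\,l/N\le2\exp\{-(1-2\eta)^2d_*/8+48\log(47d_*)\}.$$

*(b) Suppose that $(p,q)$ satisfies (A-1) and is given to the algorithm, and that $n=\min\{n_1,n_2\}\ge2$. Put $a(s)=-\log Z_e(s)$ and*
$$J=\sup_{0<s<1}\{(n_1-1)a(s)+(n_2-1)a(1-s)\}.$$
*Then $J\le I_{uv}\le Jn/(n-1)$ for all $u\ne v$. If $\eta$ is fixed and $Nq\to\infty$, then $\mathbb E\,l/N\le e^{-(1-o(1))J}$.*

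For $n_1=n_2$, $p=q$ and fixed $\eta$, we have $J\ge(1-\rho)(N-2)p$. So the rate $O(\log N/(Np))$ becomes $e^{-(1-o(1))(1-\rho)Np}$, and the hypothesis $Np=\Omega(\log N)$ becomes $Np\to\infty$. Whenever the former rate tends to zero, Markov's inequality shows that Algorithm 1 makes no error at all with high probability.

## 4. Cut analysis of Algorithm 1

The proof is a Peierls argument: an error forces some cut to carry misleading data, and we sum over cuts. There are too many cuts for a direct union bound, so we proceed in three steps.

(i) We use auxiliary random marks to associate with each error a cut whose two sides are well connected (Section 4.1).

(ii) We count such cuts (Section 4.2).

(iii) We combine the two, using that connectivity depends on pairs off the cut while the likelihood ratio depends on pairs across it (Section 4.3).

### 4.1 From an error to a solid cut

A nonempty set $S$ is *1-connected* in a network $\omega$ if $\omega(S',S\setminus S')\ge1$ for all $\emptyset\ne S'\subsetneq S$. Singletons are 1-connected. A set $T$ is *solid* if both $T$ and $T^c$ are 1-connected.

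Let $U_e$ be uniform on $[0,1]$, independent of each other and of $A$. We *mark* the pair $e$ if it carries an edge or if $U_e>e^{-2c_e}$. This device is borrowed from cluster representations of ferromagnets (Swendsen and Wang, 1987).

Let $\chi_e$ indicate a mark and put $\omega=b+\chi$, with $b$ from (A-2). This random network is $D$-conducting. A pair is empty with probability at least $1-q_e$, and $e^{-c_e}\ge1-q_e$. Hence $\mathbb E\chi_e\le1-(1-q_e)^3\le3q_e$, and
$$\mathbb E\,\omega(\partial T)\le4q(\partial T).\tag{5}$$

Let $\delta=\hat h-h$, where ties in Algorithm 1 are broken by any function of $A$. Call $T$ *closed* if $\delta_x>\delta_y$ for every marked pair with $x\in T$ and $y\notin T$.

**Lemma 6.** *For every $T$, $\ \mathbb P(T\text{ is closed}\mid A)\le\min\{1,e^{-W(T)}\}$.*

**Lemma 7.** *If $\delta_u>\delta_v$, then some $T$ with $u\in T$ and $v\notin T$ is both closed and solid in $\omega$.*

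### 4.2 Counting solid cuts

**Theorem 8 (Cut counting).** *Let $\omega$ be any $D$-conducting network with $D\ge4$, and let $u\ne v$. Then*
$$\sum_{\substack{T\text{ solid}\\u\in T,\ v\notin T}}(140D)^{-4\,\omega(\partial T)/D}\le1.$$

In an unweighted graph these sets correspond exactly to the inclusion-minimal $u$–$v$ edge cuts. This gives the count stated in Section 1. The form $D^{\Theta(a)}$ cannot be improved: the complete graph has $D=N/2$, and its $\binom{N-2}{j-1}$ cuts with $|T|=j$ have at most $2jD$ edges.

### 4.3 Proof of Theorem 2

All sums below run over the sets $T$ with $u\in T$ and $v\notin T$.

Fix such a $T$. Given $A$, whether $T$ is closed depends only on the $U_e$ across the cut, and whether it is solid depends only on the other $U_e$. By Lemma 6, for $0<s<1$,
$$\mathbb P(T\text{ closed and solid})\le\mathbb E\big[e^{-sW(T)}\mathbf 1\{T\text{ solid}\}\big]=\mathbb E\big[e^{-sW(T)}\big]\,\mathbb P(T\text{ solid}).$$
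The equality holds because $W(T)$ and solidity depend on disjoint sets of pairs. Optimizing over $s$ and applying Lemma 7 gives
$$\mathbb P(\delta_u>\delta_v)\le\sum_Te^{-I(T)}\,\mathbb P(T\text{ solid}).\tag{6}$$

Put $\gamma=4\log(140D)/D$, so that $\zeta=32\gamma/\varepsilon^2$. Theorem 8 applies to every realization of $\omega$, and $\omega(\partial T)$ is independent of the solidity of $T$. Taking expectations, and then using Jensen's inequality, (5) and (4), we get
$$1\ge\sum_T\mathbb P(T\text{ solid})\,\mathbb E\,e^{-\gamma\omega(\partial T)}\ge\sum_T\mathbb P(T\text{ solid})\,e^{-4\gamma q(\partial T)}\ge\sum_T\mathbb P(T\text{ solid})\,e^{-\zeta I(T)}.$$
Since $e^{-I(T)}\le e^{-(1-\zeta)I_{uv}}e^{-\zeta I(T)}$, the right side of (6) is at most $e^{-(1-\zeta)I_{uv}}$. Exchanging $u$ and $v$ and adding the two bounds proves the first claim.

The second claim follows from (2), because (1), (A-2) and (4) give $I_{uv}\ge\varepsilon^2D/8$. ∎

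## 5. Concluding remarks and discussions

When $(1-2\eta)^2D\gg\log D$, the difficulty of placing one vertex relative to another is governed by the least informative cut between them. A single linear program attains the corresponding exponent.

An upper bound on the noise is enough for Theorem 2. If each cross pair has its own noise $\eta_e\in[0,\eta]$, only the second case of (3) changes, and it decreases. The proof then gives the same bound, with $I_{uv}$ computed at $\eta$.

The results have several limits.

- They concern the flow relaxation, and give no new bound for the spectral or semidefinite algorithms of CDZ.
- They rely on edge directions, so they exclude $\eta=1/2$. There the DSBM reduces to the undirected block model, to which the results cited in Section 1 apply.
- For a homogeneous DSBM whose known $(p,q)$ violates (A-1), Corollary 5(a) ignores the information in the densities. We do not claim that its exponent is optimal.
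- The constants have not been optimized, and we do not know whether the logarithm in $\zeta$ is needed as $\eta\to1/2$.

Cyclic arrangements of communities are a natural next case. They lack the convexity used in Lemmas 1 and 6.

## Appendix A. Proofs of the lemmas

### A.1 Proof of Lemma 1

Introducing one variable for each $|z_x-z_y|$ gives a linear program. It is feasible and bounded below, so it has an optimal solution $z$.

For $t\in[0,1)$ put $z^t_x=\lfloor z_x+t\rfloor$. The difference $z^t_x-z^t_y$ is the floor or the ceiling of $z_x-z_y$, and its average over $t$ is $z_x-z_y$. Each cost is affine between consecutive integers of its domain, so $\int_0^1F(z^t)\,dt=F(z)$.

Since $F(z^t)\ge F(z)$, equality holds for almost every $t$. Finally, $z^t=\hat h$ for all sufficiently small $t$. ∎

### A.2 Proof of Lemma 6

Let $B$ be the set of pairs $(x,y)$ with $x\in T$, $y\notin T$ and $\delta_x\le\delta_y$. It is determined by $A$, and $T$ is closed exactly when no pair of $B$ is marked. If a pair of $B$ carries an edge, the conditional probability is zero. Otherwise it equals $\exp(-2\sum_Bc_e)$, and it suffices to show that $W(T)\le2\sum_Bc_e$.

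For a pair across the cut, write $k=h_x-h_y$ and $\hat k=\hat h_x-\hat h_y$.

If $(x,y)\notin B$, then $\hat k\ge k+1$. The convex function $f_{xy}$ is finite at $k$ and $\hat k$, hence between them, and
$$f_{xy}(\hat k)-f_{xy}(\hat k-1)\ge w_{xy}.$$

If $(x,y)\in B$, then $f_{xy}=c_e|\cdot|$. Its unit increments lie in $[-c_e,c_e]$, so
$$f_{xy}(\hat k)-f_{xy}(\hat k-1)\ge w_{xy}-2c_e.$$

Summing over the cut and using the optimality of $\hat h$ gives
$$0\ge F(\hat h)-F(\hat h-\mathbf 1_T)\ge W(T)-2\sum_Bc_e.\qquad∎$$

### A.3 Proof of Lemma 7

The set $\{x:\delta_x\ge\delta_u\}$ is closed, contains $u$ and excludes $v$. Among all sets with these three properties, choose $T$ minimizing $b(\partial T)$.

Suppose that $T$ splits into nonempty sets $T'\ni u$ and $T''$ with $\omega(T',T'')<1$. No pair between them is marked, so $T'$ is closed. By (1),
$$b(\partial T')=b(\partial T)-b(\partial T'')+2b(T',T'')<b(\partial T)-D+2<b(\partial T).$$
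This contradicts minimality.

Suppose instead that $T^c$ splits into nonempty sets $S'\ni v$ and $S''$ with $\omega(S',S'')<1$. Then $T\cup S''$ is closed. Its cut weight is $b(\partial S')$, which is less than $b(\partial T)$ by the same computation. This is again a contradiction, so $T$ is solid. ∎

## Appendix B. Proof of Theorem 8

For $S\subseteq V$, let $L_S$ be the Laplacian of the network induced on $S$, and write $\mathcal E_S(g)=g^TL_Sg$. Let $K_S$ be the principal submatrix of $L_V$ indexed by $S$, with $\det K_\emptyset=1$. Let $\tau(S)$ be the sum, over spanning trees of $S$, of the product of their weights. For a singleton, $\tau(S)=1$.

We use four classical facts (Lyons and Peres, 2016; Horn and Johnson, 2013).

- **Matrix-tree theorem.** Deleting one row and the matching column of $L_S$ leaves determinant $\tau(S)$.
- **Kirchhoff's formula.** In a connected network, $\sum_{T:\,u\in T,\,v\notin T}\tau(T)\tau(T^c)=\tau(V)R_\omega(u,v)$.
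- **Fischer's inequality.** The determinant of a positive definite block matrix is at most the product of the determinants of its diagonal blocks.
- **Positivity of the inverse.** A symmetric positive definite matrix with nonpositive off-diagonal entries has an entrywise nonnegative inverse.

Fix a 1-connected set $S\ne V$. Put $\mu_x=\omega(\{x\},S^c)$ for $x\in S$, and regard $\mu$ as a measure on $S$. Let $M=\operatorname{diag}(\mu)$ and $m=\mu(S)=\omega(\partial S)$. Then $K_S=L_S+M$.

Extending $g\in\mathbb R^S$ by zero and using that $\omega$ is $D$-conducting gives
$$g^TK_Sg\ge Dg_x^2\qquad(x\in S).\tag{7}$$
Thus $K_S$ is positive definite. Taking $g=K_S^{-1}\mathbf 1_{\{x\}}$ in (7) gives $(K_S^{-1})_{xx}\le1/D$.

**Lemma 9.** *If $\psi:S\to[0,1]$ takes both values 0 and 1, then $\mathcal E_S(\psi)+\mu\{0<\psi<1\}\ge1/4$.*

*Proof.* Suppose that $\psi_x\in[1/4,3/4]$ for some $x$, and put $\varphi=\min\{\psi,1-\psi\}$. Then $\mathcal E_S(\varphi)\le\mathcal E_S(\psi)$ and $\sum_y\mu_y\varphi_y^2\le\mu\{0<\psi<1\}$. By (7), the two left sides add up to at least $D/16\ge1/4$.

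Otherwise $S$ splits into the nonempty sets $\{\psi<1/4\}$ and $\{\psi>3/4\}$. The weight between them is at least 1, so $\mathcal E_S(\psi)\ge1/4$. ∎

**Lemma 10.** *For $0<t\le1$, the matrix $G_t=(L_S+tM)^{-1}$ satisfies*
$$t\,(G_t)_{xx}-\frac1m\le\min\Big\{\frac1D,\ 40\sqrt t\Big\}\qquad(x\in S).$$

*Proof.* Since $L_S+tM\succeq tK_S$, the inverse exists and $t(G_t)_{xx}\le(K_S^{-1})_{xx}\le1/D$.

For the other bound, let $g=tG_t\mathbf 1_{\{x\}}$, which is nonnegative. Pairing the equation $(L_S+tM)g=t\mathbf 1_{\{x\}}$ with the all-one vector and with $g$ gives
$$\sum_y\mu_yg_y=1,\qquad \mathcal E_S(g)+t\sum_y\mu_yg_y^2=tg_x.$$
Let $g_0=\min g$ and $H=\max g-g_0$. The first identity gives $g_0\le1/m$ and $\sum_y\mu_yg_y^2\ge g_0$. Hence
$$\mathcal E_S(g)\le tH,\qquad t(G_t)_{xx}=g_x\le1/m+H.$$
It remains to prove $H\le40\sqrt t$, and we may assume that $H>0$.

Divide $[g_0+H/2,\,g_0+H]$ into $j$ intervals of equal length, with left endpoints $a_1,\dots,a_j$. Put
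$$\psi_i=\min\{1,\max\{0,\,2j(g-a_i)/H\}\}.$$
Each $\psi_i$ takes both values 0 and 1. For all $y,y'\in S$ we have $\sum_i|\psi_i(y)-\psi_i(y')|\le(2j/H)|g_y-g_{y'}|$, and therefore
$$\sum_i\mathcal E_S(\psi_i)\le(2j/H)^2\,\mathcal E_S(g)\le4j^2t/H.$$
The sets $\{0<\psi_i<1\}$ are disjoint and lie in $\{g>H/2\}$. That set has $\mu$-measure at most $2/H$, by Markov's inequality.

Summing Lemma 9 over $i$ now gives $j/4\le4j^2t/H+2/H$, that is, $H\le16jt+8/j$. Taking $j=\lceil t^{-1/2}\rceil\le2t^{-1/2}$ gives $H\le40\sqrt t$. ∎

**Lemma 11.** $\det K_S\le m\,\tau(S)\,(40eD)^{2m/D}$.

*Proof.* Let $\Phi(t)=\det(L_S+tM)/t$, so that $\Phi(1)=\det K_S$. Since $\det L_S=0$, the matrix-tree theorem gives $\Phi(0+)=m\tau(S)>0$. By Jacobi's formula and Lemma 10,
$$(\log\Phi)'(t)=\frac1t\sum_x\mu_x\Big(t(G_t)_{xx}-\frac1m\Big)\le\frac mt\min\Big\{\frac1D,40\sqrt t\Big\}.$$
Integrate over $(0,1]$, splitting at $t=(40D)^{-2}$. The two parts contribute $2m/D$ and $(2m/D)\log(40D)$. ∎

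*Proof of Theorem 8.* Let $T$ be solid with $u\in T$ and $v\notin T$, and put $m=\omega(\partial T)$. The matrix-tree theorem, Fischer's inequality and Cramer's rule give
$$\tau(V)=\det K_{V\setminus\{v\}}\le\det K_T\,\det K_{T^c\setminus\{v\}}=\det K_T\,\det K_{T^c}\,(K_{T^c}^{-1})_{vv}.$$
The last factor is at most $1/D$. Applying Lemma 11 to $T$ and to $T^c$, we obtain
$$\tau(V)\le D\,\tau(T)\tau(T^c)\,(m/D)^2(40eD)^{4m/D}\le D\,\tau(T)\tau(T^c)\,(140D)^{4m/D}.$$
Here we used $x^2\le e^x$ for $x\ge0$ and $40e^{5/4}<140$. Summing over $T$ and applying Kirchhoff's formula,
$$\sum_{\substack{T\text{ solid}\\u\in T,\ v\notin T}}(140D)^{-4\omega(\partial T)/D}\le D\sum_{T:\,u\in T,\,v\notin T}\frac{\tau(T)\tau(T^c)}{\tau(V)}=D\,R_\omega(u,v)\le1.\qquad∎$$

## Appendix C. Proofs of the lower bound and the corollaries

### C.1 Proof of Theorem 3

We use the tilting argument of Shannon et al. (1967). Write $W=W(T)$ and $I=I(T)$. Let $\Omega$ be the event that no steep pair carries an edge. Then $\mathbb P(\Omega)=\pi$, which is positive because $I<\infty$.

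**Reduction to the likelihood ratio.** Off $\Omega$ we have $W=\infty$. On $\Omega$ we have $W=W_0+\sum_{\text{steep}}c_e\ge W_0$, where $W_0$ is the sum over the other cut pairs. Also, $\pi\mathbb P'(A)=\mathbb P(A)e^{-W_0}$ on $\Omega$. Thus $\pi\mathbb P'(A)\ge\mathbb P(A)e^{-W}$ for every $A$ in the support of $\mathbb P$.

For each $A$, the estimator is wrong in at least one of the two models. The left side of the claim is therefore at least $\mathbb E\min\{1,e^{-W}\}$.

**Tilting.** Let $s\in[0,1]$ minimize the smooth function $s\mapsto\mathbb E[e^{-sW};\Omega]$. Its minimum is $e^{-I}$. Let $\tilde{\mathbb P}$ have density $e^{I-sW}$ on $\Omega$, and zero elsewhere, with respect to $\mathbb P$. Put $\bar w=\tilde{\mathbb E}W$.

First-order optimality gives $\bar w\ge0$ if $s>0$, and $\bar w\le0$ if $s<1$. So both $sW$ and $-(1-s)W$ are at least $-|W-\bar w|$. By Jensen's inequality,
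$$\mathbb E\min\{1,e^{-W}\}=e^{-I}\,\tilde{\mathbb E}\min\{e^{sW},e^{-(1-s)W}\}\ge\exp\Big\{-I-\sqrt{\widetilde{\operatorname{Var}}\,W}\Big\}.$$

**The variance.** Under $\tilde{\mathbb P}$ the $w_{xy}$ are independent, and only those with $k\in\{0,-1\}$ can be nonconstant. Such a term $w$ satisfies
$$|w|\le\max\{\alpha_e+\beta,c_e\}\le\Lambda,\qquad \mathbb Ee^{-w}=1,\qquad \mathbb Ee^{-w/2}=Z_e(\tfrac12).$$
Its tilted law has density at most $e^{2\Lambda}$ with respect to its original law. Moreover, $w^2\le4e^\Lambda(1-e^{-w/2})^2$. Hence
$$\tilde{\mathbb E}w^2\le4e^{3\Lambda}\,\mathbb E(1-e^{-w/2})^2=8e^{3\Lambda}\big(1-Z_e(\tfrac12)\big)\le-8e^{3\Lambda}\log Z_e(\tfrac12).$$
Summing over these terms gives $\widetilde{\operatorname{Var}}\,W\le-8e^{3\Lambda}\log\mathbb Ee^{-W/2}\le8e^{3\Lambda}I$. ∎

### C.2 Proof of Corollary 4

Let $I_*=\min_hI_{uv}$. The minimum exists because the graph is connected, so there are finitely many $h$ up to shifts. It is finite, as constant $h$ shows, and $I_*\ge\varepsilon^2D/8\to\infty$.

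Theorem 2 gives the upper bound, since $\zeta\to0$.

For the lower bound, take $h$ and $T$ attaining $I_*$. By (3), no edge of the graph is steep. So $h+\mathbf 1_T$ is an admissible level vector on the same graph, and $\pi=1$. Theorem 3, with $\Lambda=\log(1/(2\eta))$, shows that every estimator has error probability at least $\frac12e^{-I_*-O(\sqrt{I_*})}$ at one of these two vectors. ∎

### C.3 Proof of Corollary 5

If $T$ splits $\mathcal C_1$, its cut contains at least $n_1-1$ pairs inside $\mathcal C_1$. It also contains at least $n_2$ cross pairs, since each vertex of $\mathcal C_2$ is separated from some vertex of $\mathcal C_1$. The symmetric statement holds if $T$ splits $\mathcal C_2$. A nontrivial cut that splits neither community contains all $n_1n_2$ cross pairs.

**(a)** Set $p_e=q_e=p$ inside communities and $p_e=q_e=q$ across them. Every nontrivial cut then has weight at least $d_*$, so $I_{uv}\ge\varepsilon^2d_*/8$ by (4).

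The Laplacian of this network has eigenvalue $n_1p+n_2q$ on zero-sum vectors supported in $\mathcal C_1$, and $n_2p+n_1q$ on those supported in $\mathcal C_2$. It has eigenvalue $Nq$ on $\mathbf 1_{\mathcal C_1}/n_1-\mathbf 1_{\mathcal C_2}/n_2$, whose squared norm is $N/(n_1n_2)$. Decomposing $\mathbf 1_{\{x\}}-\mathbf 1_{\{y\}}$ in these eigenspaces gives
$$R(x,y)\le\frac2{d_*}+\frac1{n_1n_2q}\le\frac3{d_*}.$$
Thus (A-2) holds with $D=d_*/3$, and $\zeta\varepsilon^2d_*/8=48\log(140d_*/3)\le48\log(47d_*)$. If $\zeta<1$, Theorem 2 proves the claim. If $\zeta\ge1$, the claimed bound exceeds 1.

**(b)** All $q_e$ now equal $q$, so all resistances equal $2/(Nq)$. By Hölder's inequality, $a(s)\ge0$. Since $p\le q$, we have $Z_e(1-s)\ge1-q$.

By (3), each cross pair of a cut therefore contributes at least $a(1-s)$ to $-\log\mathbb Ee^{-sW(T)}$, and each inner pair contributes $a(s)$. The counts above give $I(T)\ge J$ in each of the three cases. In the second case we replace $s$ by $1-s$, and in the third we use $n_1n_2\ge n_1+n_2-2$.

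Conversely, if $u\in\mathcal C_1$, then $T=V\setminus\{u\}$ has no steep pairs and
$$I(T)=\sup_s\{(n_1-1)a(s)+n_2a(1-s)\}\le Jn/(n-1).$$
If $u\in\mathcal C_2$, the same bound holds for $T=\{u\}$.

Finally, apply Theorem 2 with $D=Nq/2\to\infty$. Then $\zeta\to0$, and $J\ge I_{uv}/2\ge\varepsilon^2D/16\to\infty$, so the factor 2 is absorbed in the exponent. ∎
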